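# Exact likelihoods for stochastic diffusion samplers: The optimal ODE–SDE gap in total variation

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model is trained as a stochastic differential equation (SDE), whereas its exact likelihoods come from an ordinary differential equation (ODE). With a learned score the two define different distributions, and the training loss controls only the first. This paper determines how closely a model with exact likelihoods can reproduce the stochastic sampler. We correct the probability flow ODE by the gradient of the model's own evidence lower bound (ELBO), and prove that the log-likelihood of the resulting flow is at least the ELBO at every point. Consequently, if the score matching loss is $\mathcal J$, the flow is within $1-e^{-\mathcal J}$ of the sampler in total variation. This bound is quadratic in the score error, dimension-free, and requires no accuracy of the network's Jacobian. For bounded networks, even discontinuous ones, it is attained up to $\epsilon$ by an invertible residual network making polynomially many network calls. The bound is asymptotically optimal, including its constant: no exact-likelihood model making subexponentially many calls improves on it in the worst case.

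## 1 Introduction

Diffusion models are used both to generate samples and to assign likelihoods, the latter for model comparison, compression and importance weighting. The two tasks rely on different dynamics built from one network. These dynamics agree when the score and the initialization are exact. We study how well they can be made to agree otherwise.

### 1.1 One network, two models: SDE and ODE

**Forward process.** Let $\gamma$ be the standard Gaussian density on $\mathbb R^d$. Data are noised by
$$
dX_t=-X_t\,dt+\sqrt2\,dB_t,\qquad X_0\sim p,\quad 0\le t\le T. \tag{1}
$$
Write $p_t$ for the density of $X_t$. We parametrize scores relative to $\gamma$, so the network $b_t(x)$ approximates $b_t^\star=\nabla\log(p_t/\gamma)$.

**The stochastic sampler.** With $t=T-\tau$, the sampler runs
$$
Y_0\sim\gamma,\qquad dY_\tau=\big(-Y_\tau+2b_t(Y_{T-\kappa(t)})\big)d\tau+\sqrt2\,dW_\tau . \tag{2}
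$$
The choice $\kappa(t)=t$ gives the reverse SDE. Rounding $t$ up to a finite grid containing $T$ gives a discrete-time sampler. We allow either choice and denote the density of $Y_T$ by $q_{\sf sde}$. The training loss is
$$
\mathcal J(p)=\mathsf{KL}(p_T\,\|\,\gamma)+\int_0^T\mathbb E\,\big|b_t(X_{\kappa(t)})-b_t^\star(X_t)\big|^2dt, \tag{3}
$$
and it bounds $\mathsf{KL}(p\,\|\,q_{\sf sde})$ (Song et al., 2021b). However, $q_{\sf sde}(x)$ is an integral over paths and is not directly computable.

**The probability flow ODE.** Likelihoods are instead computed from
$$
\dot x_t=-b_t(x_t),\qquad x_T\sim\gamma, \tag{4}
$$
by the change-of-variables formula (Song et al., 2021a).

### 1.2 Exact likelihoods for the stochastic sampler?

The models (2) and (4) already differ at first order in the score error. Take $d=T=1$, $p=\gamma$ and $b\equiv\varepsilon$, so that $\mathcal J=\varepsilon^2$. The SDE outputs $\mathcal N(2(1-e^{-1})\varepsilon,1)$, while the ODE outputs $\mathcal N(\varepsilon,1)$.

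In general the situation is worse. Song et al. (2021b) used the bound for the SDE as a proxy for the likelihood of the ODE, and Lu et al. (2022) showed that it does not control that likelihood. Li et al. (2024) gave a score estimate with arbitrarily small error for which the discretized ODE has total variation (TV) error one. Existing guarantees therefore constrain derivatives of the network or reintroduce noise (Table 1).

This leaves two questions open. *Does every diffusion network define a deterministic flow whose likelihood is certified by the training objective? How close to the stochastic sampler can any exact-likelihood model be?*

### 1.3 This paper

**An overview of our contributions.** We answer both questions. In (4), we replace the learned score by twice the learned score minus the gradient of the ELBO at the current noise level.

- The log-likelihood of this flow equals the ELBO plus an explicit nonnegative term, at every point (Theorem 1).
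- Its TV distance to the stochastic sampler is at most $1-e^{-\mathcal J}\le\mathcal J$ (Theorem 2).
- For bounded networks, polynomially many network evaluations suffice, with no smoothness assumption (Theorem 3).
- No efficient exact-likelihood model beats $1-e^{-\mathcal J}$ in the worst case (Theorem 4).

| paper | deterministic | needed beyond $L^2$ score error $\varepsilon$ | guarantee |
|---|---|---|---|
| Lu et al. (2022) | yes | score errors up to third order | KL to data |
| Chen et al. (2023) | no | Lipschitz scores | TV to data, linear in $\varepsilon$ |
| Deveney et al. (2023) | yes | small Fokker–Planck residual | Wasserstein distance to SDE |
| Huang et al. (2024) | yes | bounds on network derivatives | TV to data, $d^{3/4}\varepsilon^{1/2}$ |
| Li et al. (2024) | yes | Jacobian error | TV to data, $\sqrt d\,\varepsilon+d\,\varepsilon_{\sf Jac}$ |
| Liang et al. (2025) | yes | Jacobian and Hessian errors | TV to data, $\varepsilon+\varepsilon_{\sf Jac}+\varepsilon_{\sf Hess}$ |
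| **Theorems 1 and 2** | yes | qualitative smoothness only | pointwise likelihood bound; KL to data and TV to SDE at most $\varepsilon^2$ |

*Table 1: Guarantees for ODE-based models. Discretization error, initialization error and logarithmic factors are omitted.*

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\mathcal B_r$ for the centered closed ball of radius $r$. The norm $\|f\|_{C^j(A)}$ is the sum of the suprema over $A$ of the derivatives of orders $0,\dots,j$. For a vector field $v$, let $\operatorname{div}_\gamma v=\operatorname{div}v-x\cdot v$. The vectors $Z,Z'$ are independent standard Gaussians.

## 2 Preliminaries

**Standing assumptions.** Throughout, $b$ is measurable and has at most linear growth in $x$, uniformly in $t$. Equation (2) is understood in the weak sense. Every data distribution $p$ satisfies $\mathsf{KL}(p\,\|\,\gamma)<\infty$, and hence has a finite second moment.

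**Bounded networks and DDPM.** Suppose the clean data $X_\ast$ lie in $\mathcal B_R$, in units of the smallest noise level, and $p$ is the law of $X_\ast+Z$. Then $b_t^\star(x)=e^{-t}\mathbb E[X_\ast\mid X_t=x]$. A denoiser $D$ clipped to $\mathcal B_R$ thus gives a bounded network $b_t=e^{-t}D_{\kappa(t)}$. On each grid cell, (2) is then the exact reverse transition given that $X_\ast$ equals the denoiser's output. This is the DDPM update of Ho et al. (2020) with the posterior variance.

**The evidence lower bound.** For $s\ge0$ put $\sigma_s=\sqrt{1-e^{-2s}}$ and $P_sf(x)=\mathbb Ef(e^{-s}x+\sigma_sZ)$. For $s>0$ put $a_s=e^{-s}/\sigma_s\le(2s)^{-1/2}$. Define
$$
m_t=P_{\kappa(t)-t}\,b_t,\qquad c_t=P_{\kappa(t)-t}\,|b_t|^2\ \ge\ |m_t|^2 .
$$
For the reverse SDE these are simply $b_t$ and $|b_t|^2$. With $s=u-t$ and $X=e^{-s}x+\sigma_sZ$, let
$$
\begin{aligned}
\ell_t(x)&=\int_t^T\mathbb E\big[2e^{-s}m_u(X)\cdot(x-a_sZ)-c_u(X)\big]du\\
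&=-\int_t^T\big(P_sc_u+2e^{-s}\operatorname{div}_\gamma P_sm_u\big)(x)\,du .
\end{aligned}\tag{5}
$$
The two expressions agree because $\nabla P_sf(x)=a_s\mathbb E[Zf(X)]$. Set
$$
F_t=\log\gamma+\ell_t,\qquad \mathsf{ELBO}=F_0 .
$$
Thus $F_t$ is the ELBO of the sampler stopped at noise level $t$. It depends only on the network. The next lemma is standard (Song et al., 2021b; Huang et al., 2021; Kingma et al., 2021), and Appendix A proves it in our setting.

**Lemma 1.** *Almost everywhere, $\log q_{\sf sde}\ge\mathsf{ELBO}$. Moreover, $\mathbb E_p[\log p-\mathsf{ELBO}]=\mathcal J(p)$ for every $p$.*

## 3 Main results

### 3.1 Theoretical guarantees for the corrected flow

The *corrected flow* is
$$
\dot x_t=v_t(x_t),\qquad v_t=\nabla\ell_t-2m_t,\qquad x_T\sim\gamma. \tag{6}
$$
Let $q_{\sf ode}$ be the density of $x_0$. The following assumption makes (6) well posed. None of its constants enters our bounds.

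**Assumption 1.** Each $b_t$ is $C^3$, with derivatives of orders one to three bounded uniformly in $(t,x)$. The network and these derivatives are jointly continuous in $(t,x)$ outside finitely many times.

**Theorem 1.** *Under Assumption 1, the map $x_0\mapsto x_T$ is a $C^1$-diffeomorphism of $\mathbb R^d$. For every $x_0$,*
$$
\log q_{\sf ode}(x_0)=\mathsf{ELBO}(x_0)+\int_0^T\Big(|\nabla\ell_t-m_t|^2+c_t-|m_t|^2\Big)(x_t)\,dt\ \ge\ \mathsf{ELBO}(x_0).
$$

**Theorem 2.** *Under Assumption 1, every data distribution $p$ satisfies*
$$
\mathsf{TV}(q_{\sf ode},q_{\sf sde})\le1-e^{-\mathcal J(p)},
$$
$$
\mathsf{KL}(p\,\|\,q_{\sf ode})\le\mathcal J(p),\qquad \mathbb E_p\big|\log q_{\sf ode}-\log q_{\sf sde}\big|\le2\mathcal J(p).
$$

The proofs are in Appendix B. We note four consequences.

- *A second-order gap.* Comparing each model with the data by Pinsker's inequality gives only $\sqrt{2\mathcal J}$. We obtain $\mathcal J$ because both densities lie above the same function $e^{\mathsf{ELBO}}$. Any TV guarantee for the stochastic sampler therefore transfers to the flow at an additive cost of $\mathcal J$.
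- *Guarantees for individual inputs.* Theorem 1 involves no data distribution. It applies to outliers and under distribution shift, and it remains informative when $\mathcal J$ is large.
- *Only self-consistency matters.* Neither model depends on $p$, so the TV bound can be minimized over $p$. The gap is small whenever the network is close to the score of some distribution.
- *Arbitrary step sizes.* For a discrete-time sampler, the flow dominates that sampler's own ELBO, however coarse the grid.

In the example of Section 1.2, $v_t=-2\varepsilon e^{-(1-t)}$, and the corrected flow reproduces $q_{\sf sde}$ exactly.

### 3.2 Theoretical guarantees with finitely many network evaluations

The field in (6) is defined by integrals. We next replace it by a finite model whose density is exactly normalized and exactly computable in real arithmetic. Assumption 1 is no longer needed.

**Theorem 3.** *Suppose $|b|\le R$. Let $R,T,r\ge1$ and $\epsilon,\zeta\in(0,1/2)$. From a random seed drawn once, independently of $b$, one can construct a diffeomorphism*
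$$
\widehat\Phi=\Psi_{N-1}\circ\dots\circ\Psi_0,\qquad \|\nabla\Psi_k-I\|\le1/2,
$$
*whose density $\widehat q(x)=\gamma(\widehat\Phi(x))\det\nabla\widehat\Phi(x)$ has the following properties.*

*(a) Computing $\widehat\Phi(x)$ and $\widehat q(x)$ takes $\mathrm{poly}(d,R,T,r,1/\epsilon,\log(1/\zeta))$ operations and evaluations of $b$. No derivative of $b$ is used.*

*(b) With probability at least $1-\zeta$, we have $\log\widehat q\ge\mathsf{ELBO}-\epsilon$ everywhere on $\mathcal B_r$.*

*(c) If $r\ge2R+\sqrt d+\sqrt{2\log(1/\epsilon)}$, then on the same event, for every $p$,*
$$
\mathsf{TV}(\widehat q,q_{\sf sde})\le1-e^{-\mathcal J(p)}+2\epsilon .
$$

The proof is in Appendix C. It never compares the discrete trajectory with the exact one, which would cost an exponential Grönwall factor. It preserves the inequality of Theorem 1 along the discrete trajectory itself. To sample from $\widehat q$, one inverts each layer by fixed-point iteration, as in Behrmann et al. (2019).

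### 3.3 Can another model do better?

A *density evaluator* receives a random seed and a point $x$, queries the network adaptively, and returns a number $\widehat q(x)$. Each query reveals the value and all spatial derivatives of $b$ at one point. For each seed and each network obeying the stated bound on $|b|$, the function $\widehat q$ must be a probability density. Computation is otherwise unrestricted. Theorem 3 provides one such evaluator.

**Theorem 4.** *There is a universal constant $C$ such that the following holds. Let $J>0$, $d\ge C$, $T=12\log d$ and $\kappa(t)=t$. Consider networks that satisfy Assumption 1, $|b|\le d^{3/2}$ and $\mathcal J(\gamma)\le J$.*

*(a) For every density evaluator making at most $2^{d/4}$ queries per input, some such network has*
$$
\mathbb E\,\mathsf{TV}(\widehat q,q_{\sf sde})\ge1-e^{-J}-C/d .
$$

*(b) Fix $J$, and suppose there exist pseudorandom generators of any linear stretch that are secure against polynomial-size circuits. Then there is a polynomial-time computable sequence of such networks for which*
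$$
\mathsf{TV}(\widehat q,q_{\sf sde})\ge1-e^{-J}-o(1)\qquad(d\to\infty).
$$
*This holds for every sequence of densities $\widehat q$ that polynomial-size circuits can evaluate on $\mathcal B_{d^2}$ within a factor of $2$, given polynomially many digits of the input.*

The proof is in Appendix D. By Theorems 3 and 4(a), the optimal worst-case gap on this class is $1-e^{-J}\pm o(1)$ for every query budget between a fixed polynomial in $d$ and $2^{d/4}$. Part (b) also covers models that inspect the network's weights or are retrained on its samples.

## 4 Related work

**Likelihoods of diffusion models.** Lu et al. (2022) identified the difference between the score matching loss and the likelihood of (4), and proposed higher-order score matching to control it. Lai et al. (2023) and Deveney et al. (2023) penalize a Fokker–Planck residual during training, and the latter bound the Wasserstein distance between the ODE and the SDE by that residual. These methods change the training, whereas ours takes the network as given. Chewi et al. (2025) turn score estimates into density estimates by integrating over noise levels. Their estimate is accurate at most points but need not be a normalized density.

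**Convergence of deterministic samplers.** Table 1 lists the closest results. The convergence analyses there concern much cheaper samplers than ours and give explicit iteration counts, which we do not improve. Cont (2026) studies the well-posedness of (4) and emphasizes the mismatch between its stability and density-weighted score matching.

**Related techniques.** The exact probability flow of the learned SDE has the form (6), with the SDE's own intractable log-density in place of $F_t$; see Lu et al. (2022). Our observation is that the ELBO can be substituted at the price of an error with a known sign. Subsolutions of Hamilton–Jacobi equations play a similar role in importance sampling (Dupuis and Wang, 2007). One-sided density comparisons that avoid the square root in Pinsker's inequality were used for discretization error by Li and Yan (2024) and Liang et al. (2025). The distinction between generators and evaluators behind Theorem 4 is due to Kearns et al. (1994).

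## 5 Discussion

The ELBO of a diffusion model bounds the exact log-likelihood of a deterministic flow built from the same network. In the worst case, no efficient exact-likelihood model is closer to the stochastic sampler than this flow.

Two questions remain. First, the polynomial in Theorem 3 has large degree, so the theorem establishes tractability and does not give a practical sampler. It would be useful to know how few evaluations the correction needs. Second, the construction relies on a continuous state space, and we do not know whether discrete diffusion models admit an analogous pointwise guarantee.

## Appendix A Technical lemmas

### A.1 Proof of Lemma 1

Let $\mathbb P_p$ be the path law of (1). Set $Y_\tau=X_{T-\tau}$ and $\beta_t=b_t(X_{\kappa(t)})$. Under $\mathbb P_\gamma$, reversibility gives $dY=-Y\,d\tau+\sqrt2\,dW$ for a Brownian motion $W$. By Girsanov's theorem, the law of (2) is $e^A\,\mathbb P_\gamma$, where
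$$
A=\sqrt2\int_0^T\beta_{T-\tau}\cdot dW_\tau-\int_0^T|\beta_t|^2dt .
$$
The exponential is a true martingale because, given $Y_0$, the integrand grows at most linearly in the running maximum of $|W|$ (Karatzas and Shreve, 1991, Corollary 3.5.16).

We use two standard facts about time reversal at finite entropy (Föllmer, 1985). Under $\mathbb P_p$, the process $W_\tau-\sqrt2\int_0^\tau b^\star_{T-u}(Y_u)du$ is a Brownian motion, and
$$
\int_0^T\mathbb E_p|b_t^\star(X_t)|^2dt=\mathsf{KL}(p\,\|\,\gamma)-\mathsf{KL}(p_T\,\|\,\gamma).
$$
Since $\beta$ is square integrable, it follows that
$$
\mathbb E_pA=\int_0^T\mathbb E_p\big[2\beta_t\cdot b_t^\star(X_t)-|\beta_t|^2\big]dt=\mathsf{KL}(p\,\|\,\gamma)-\mathcal J(p). \tag{7}
$$

Given $X_t$, the conditional means of $\beta_t$ and $|\beta_t|^2$ are $m_t(X_t)$ and $c_t(X_t)$. Writing $X_t=e^{-t}X_0+\sigma_tZ$, Tweedie's formula gives
$$
b_t^\star(X_t)=\mathbb E[X_t-Z/\sigma_t\mid X_t]=e^{-t}\,\mathbb E[X_0-a_tZ\mid X_t].
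$$
Substituting into the integral in (7) and comparing with (5) yields $\mathbb E_pA=\mathbb E_p\ell_0(X_0)$. This proves the second claim.

Now take $p=\gamma(\cdot\mid S)$ for arbitrary sets $S$ of positive measure. The identity just proved shows that $\mathbb E_\gamma[A\mid X_0]=\ell_0(X_0)$. Jensen's inequality gives $q_{\sf sde}/\gamma=\mathbb E_\gamma[e^A\mid X_0]\ge e^{\ell_0}$. ∎

### A.2 A transport identity

**Lemma 2.** *Let $m_t\in C^3$ and $c_t\in C^2$ be measurable in $t$. Suppose they and these derivatives grow at most polynomially, uniformly in $t$. Define $\ell,F,v$ from $(m,c)$ as in (5) and (6). Then, in time-integrated form at each $x$,*
$$
\partial_tF_t=c_t-\operatorname{div}_\gamma v_t, \tag{8}
$$
$$
\partial_tF_t+v_t\cdot\nabla F_t+\operatorname{div}v_t=|\nabla\ell_t-m_t|^2+c_t-|m_t|^2. \tag{9}
$$

*Proof.* With $X=e^{-s}x+\sigma_sZ$, Gaussian integration by parts gives
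$$
P_s\operatorname{div}_\gamma m_u(x)=\mathbb E\big[m_u(X)\cdot(Z/\sigma_s-X)\big]=-e^{-s}\,\mathbb E\big[m_u(X)\cdot(x-a_sZ)\big].
$$
Hence
$$
\ell_t=-\int_t^TP_{u-t}\,g_u\,du,\qquad g_u=c_u+2\operatorname{div}_\gamma m_u. \tag{10}
$$
The generator of $P_s$ is $\operatorname{div}_\gamma\nabla$. Duhamel's formula therefore gives
$$
\partial_t\ell_t=g_t-\operatorname{div}_\gamma\nabla\ell_t=c_t-\operatorname{div}_\gamma v_t,
$$
which is (8). Since $\nabla F_t=\nabla\ell_t-x$, the left side of (9) equals
$$
c_t+v_t\cdot\nabla\ell_t=c_t+|\nabla\ell_t|^2-2m_t\cdot\nabla\ell_t .
$$
Completing the square proves (9). ∎

## Appendix B Analysis for the corrected flow (proof of Theorems 1 and 2)

**Step 1: well-posedness.** Under Assumption 1, Lemma 2 applies. In (10), $g_u$ is $C^2$ and its first two derivatives grow at most linearly. The same is then true of $\ell_t$. So $v_t$ is $C^1$ in $x$, has linear growth, and is continuous in $t$ outside finitely many times. Its flow exists in both time directions and consists of $C^1$-diffeomorphisms. Liouville's formula gives
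$$
\log q_{\sf ode}(x_0)=\log\gamma(x_T)+\int_0^T\operatorname{div}v_t(x_t)\,dt. \tag{11}
$$

**Step 2: integrating along a trajectory.** At $x=x_t$, the left side of (9) is $\frac d{dt}F_t(x_t)+\operatorname{div}v_t(x_t)$. Integrate over $[0,T]$ and use $F_T=\log\gamma$. By (11), the result is $\log q_{\sf ode}(x_0)-\mathsf{ELBO}(x_0)$. This proves Theorem 1.

**Step 3: comparing the two models.** By Theorem 1 and Lemma 1, both densities dominate $e^{\mathsf{ELBO}}$. Jensen's inequality and Lemma 1 give
$$
\int e^{\mathsf{ELBO}}\ge\mathbb E_p\,e^{\mathsf{ELBO}-\log p}\ge e^{-\mathcal J(p)}. \tag{12}
$$
Thus $\mathsf{TV}(q_{\sf ode},q_{\sf sde})=1-\int\min\{q_{\sf ode},q_{\sf sde}\}\le1-e^{-\mathcal J(p)}$.

For either density $q$, Lemma 1 also gives
$$
\mathsf{KL}(p\,\|\,q)+\mathbb E_p|\log q-\mathsf{ELBO}|=\mathcal J(p).
$$
Both terms are nonnegative, so each is at most $\mathcal J(p)$. This proves the KL bound, and the triangle inequality proves the last bound of Theorem 2. ∎

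## Appendix C Analysis for the residual network (proof of Theorem 3)

Here "polynomial" means bounded by a fixed polynomial in $d,R,T,r,1/\epsilon$.

**Step 1: smoothing the network.** Set $b_u=0$ and $\kappa(u)=u$ for $u>T$. For $\delta\in(0,1]$, define
$$
m_t^\delta=e^{-\delta}P_\delta m_{t+\delta},\qquad c_t^\delta=P_\delta c_{t+\delta}\ge|m_t^\delta|^2 .
$$
Let $\ell^\delta$ be given by (5) for this pair. For the rest of this appendix, write $F_t=\log\gamma+\ell_t^\delta$ and $v_t=\nabla\ell_t^\delta-2m_t^\delta$.

By the semigroup property, $\ell_t^\delta$ is the original integral (5) restricted to $u\ge t+\delta$. Therefore, on $\mathcal B_r$,
$$
|F_0-\mathsf{ELBO}|\le\delta(R^2+2Rr)+2R\sqrt{2d\delta}\le\epsilon/2 \tag{13}
$$
for a suitable $\delta$ with $1/\delta$ polynomial.

Differentiating the Gaussian kernel gives $\|\nabla^jP_sf\|\le\sqrt{j!}\,a_s^j\sup|f|$, and $a_s\le(2\delta)^{-1/2}$ for $s\ge\delta$. So Lemma 2 applies to $(m^\delta,c^\delta)$. Moreover, by the second line of (5), $\ell^\delta_t$ and its first three derivatives are at most a polynomial times $1+|x|$. In particular, there is a polynomial $K_0\ge1$ with
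$$
|\ell_t^\delta(x)|+|\operatorname{div}v_t(x)|\le K_0(1+|x|)\qquad\text{for all }t,x. \tag{14}
$$

Set $\rho=r+18TK_0$. Below, $K$ denotes a polynomial quantity that depends only on $d,R,T,\delta,\rho$ and may change between lines. On $\mathcal B_{\rho+1}$, the $C^2$ norms of $F_t$ and $v_t$ are at most $K$. By (8), $\nabla F_t$ is also $K$-Lipschitz in $t$ there.

**Step 2: a one-step inequality.** Let $h=T/N$, $t_k=kh$ and $\bar v_k=h^{-1}\int_{t_k}^{t_{k+1}}v_t\,dt$. Integrate (9) over $[t_k,t_{k+1}]$ at a fixed point of $\mathcal B_\rho$, and replace $\nabla F_t$ by $\nabla F_{t_{k+1}}$. Since the right side of (9) is nonnegative,
$$
F_{t_{k+1}}+h\,\bar v_k\cdot\nabla F_{t_{k+1}}+h\operatorname{div}\bar v_k\ge F_{t_k}-Kh^2. \tag{15}
$$
Suppose smooth fields $\widehat v_k$ satisfy
$$
\|\widehat v_k-\bar v_k\|_{C^1(\mathcal B_\rho)}\le\theta\le1,\qquad h\|\widehat v_k\|_{C^1(\mathbb R^d)}\le1/2. \tag{16}
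$$
Then $\Psi_k(x)=x+h\widehat v_k(x)$ is a diffeomorphism that maps $\mathcal B_\rho$ into $\mathcal B_{\rho+1}$.

For $\|A\|\le1/2$ we have $|\log\det(I+A)-\operatorname{tr}A|\le d\|A\|^2$. Combining this with a Taylor expansion of $F_{t_{k+1}}$ and with (15), we obtain on $\mathcal B_\rho$
$$
\big|\log\det\nabla\Psi_k-h\operatorname{div}\bar v_k\big|\le Kh(h+\theta), \tag{17}
$$
$$
F_{t_{k+1}}\circ\Psi_k+\log\det\nabla\Psi_k\ge F_{t_k}-Kh(h+\theta). \tag{18}
$$
With this $K\ge1$, fix $\theta=\epsilon/(4KT)$ and require $h\le\theta$. The errors in each of (17) and (18) then sum to at most $\epsilon/2$.

**Step 3: confining the trajectory.** Let $x_0\in\mathcal B_r$ and $x_{k+1}=\Psi_k(x_k)$. Suppose $x_0,\dots,x_k\in\mathcal B_\rho$. Summing (18) gives
$$
F_{t_{k+1}}(x_{k+1})+\sum_{j\le k}\log\det\nabla\Psi_j(x_j)\ge F_0(x_0)-\epsilon/2. \tag{19}
$$
Now use (14), (17) and $|x_{k+1}|\le\rho+1$ to get
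$$
\tfrac12|x_{k+1}|^2\le\tfrac12r^2+K_0(1+r)+K_0(2+\rho)+TK_0(1+\rho)+\epsilon\le\tfrac12r^2+9TK_0\rho\le\tfrac12\rho^2 .
$$
By induction, (19) holds for $k=N-1$, where its left side is $\log\widehat q(x_0)$. Together with (13), this proves (b) whenever (16) holds.

**Step 4: constructing the fields.** For $u>t$, put $s=u-t$, $s'=\kappa(u)-u$ and
$$
\beta_{t,u}=b_u\big(e^{-s'}(e^{-s}x+\sigma_sZ)+\sigma_{s'}Z'\big).
$$
Differentiate the first line of (5) with $X$ as the integration variable. The kernel contributes a factor $a_sZ$, and $\partial Z/\partial x=-a_sI$. Hence
$$
\begin{aligned}
v_t(x)={}&\int_{[t+\delta,T]}\mathbb E\Big[a_s\big(2e^{-s}\beta_{t,u}\cdot(x-a_sZ)-|\beta_{t,u}|^2\big)Z+2e^{-s}(1+a_s^2)\beta_{t,u}\Big]du\\
&-2e^{-\delta}\,\mathbb E\beta_{t,t+\delta}.
\end{aligned}
$$
Draw $t$ uniformly from $[t_k,t_{k+1}]$ and $u$ uniformly from $[0,T]$, and let $\omega=(t,u,Z,Z')$. The formula expresses $\bar v_k(x)$ as $\mathbb EV(x,\omega)$, where $V$ uses two evaluations of $b$ and satisfies $|V|\le K(1+|Z|^2)$ on $\mathcal B_{\rho+1}$. For $\Lambda\ge1$, let
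$$
\widetilde V=V\cdot\mathbf 1\{|x|\le\rho+1,\ |Z|\le\Lambda\}.
$$
Then $|\widetilde V|\le K\Lambda^2$ everywhere. By Markov's inequality, $|\mathbb E\widetilde V-\bar v_k|\le K/\Lambda$ on $\mathcal B_{\rho+1}$.

The field $\widetilde V$ may be discontinuous in $x$, so we evaluate it only on a lattice. Let $\chi_1$ be a smooth probability density supported in $(-\frac12,\frac12)$, with $\chi_1\le1+1/d$ and $|\chi_1^{(j)}|=O(d^j)$ for $j\le2$. Then $\chi(x)=\prod_i\chi_1(x_i)$ has $C^2$ norm polynomial in $d$. For $\eta\le d^{-1/2}$ and an independent $U$ uniform on $[0,1]^d$, define
$$
\xi(x)=\sum_{y\in\eta(\mathbb Z^d+U)}\chi\Big(\frac{x-y}{\eta}\Big)\widetilde V(y,\omega).
$$
At most one term is nonzero near any $x$. So $\xi(x)$ and $\nabla\xi(x)$ cost two evaluations of $b$, and
$$
\|\xi\|_{C^2(\mathbb R^d)}\le H:=K\Lambda^2/\eta^2 .
$$
Averaging over $U$ gives $\mathbb E\xi(x)=\int\chi(w)\,\mathbb E\widetilde V(x-\eta w,\omega)\,dw$. Therefore
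$$
\|\mathbb E\xi-\bar v_k\|_{C^1(\mathcal B_\rho)}\le K\eta+K/(\eta\Lambda).
$$
Choose $1/\eta$ and then $\Lambda$ polynomial so that this is at most $\theta/2$. Next choose $N$ polynomial so that $h\le\min\{\theta,1/(2H)\}$.

Let $\widehat v_k$ be the average of $M$ independent copies of $\xi$. The second condition in (16) holds for every seed, so $\widehat q$ is always a probability density.

For the first condition, apply Hoeffding's inequality to the entries of $\widehat v_k$ and $\nabla\widehat v_k$ on a $\theta/(8H)$-net of $\mathcal B_\rho$, and extend to the whole ball by the $C^2$ bound. A union bound gives $\|\widehat v_k-\mathbb E\xi\|_{C^1(\mathcal B_\rho)}\le\theta/2$ for all $k$, with probability at least $1-\zeta$, for some
$$
M=O\Big(\frac{d^2H^2}{\theta^2}\Big(d\log\frac{H\rho}{\theta}+\log\frac{Nd}{\zeta}\Big)\Big).
$$
The network makes at most $2MN$ evaluations of $b$. This proves (a) and (b).

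**Step 5: total variation.** Solving (2) shows that $Y_T$ is a standard Gaussian vector plus a vector of norm at most $2R$. For $r$ as in (c), Gaussian concentration gives $q_{\sf sde}(\mathcal B_r^c)\le\epsilon$. Lemma 1, (b) and (12) then yield
$$
\int\min\{\widehat q,q_{\sf sde}\}\ge e^{-\epsilon}\int_{\mathcal B_r}e^{\mathsf{ELBO}}\ge e^{-\epsilon}\big(e^{-\mathcal J(p)}-\epsilon\big)\ge e^{-\mathcal J(p)}-2\epsilon .
$$
This proves (c). ∎

## Appendix D Proof of the lower bound in Theorem 4

We may assume $J>1/d$, since otherwise (a) is trivial. Put $\alpha=e^{-J+1/d}$. With probability about $1-\alpha$, our sampler enters a region that the data almost never visit, so its later behavior adds almost no loss. There it draws a key, writes down a function of the key, and forgets the key.

**Step 1: the network.** Let $n=\lfloor(d-1)/3\rfloor$ and $n'=d-1-n\ge2n$. Write $x=(f,y,o)\in\mathbb R\times\mathbb R^n\times\mathbb R^{n'}$, and fix a table $G:\{\pm1\}^n\to\{\pm1\}^{n'}$.

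Let $\psi:\mathbb R\to[0,1]$ be a smooth, efficiently computable step, equal to $0$ on $(-\infty,d/4]$ and to $1$ on $[d/2,\infty)$. Scalar functions act coordinatewise on vectors. Define
$$
\Sigma(y)=\psi(y)-\psi(-y),\qquad \Gamma(y)=G(\operatorname{sign}y)\prod_i\psi(|y_i|).
$$
The sampler runs four phases, each of length $S=3\log d$. Let $\tau\in[0,S]$ now denote the time elapsed within a phase, and set
$$
\mu_\tau=d^{-2}e^\tau,\qquad \phi_\tau(f)=\alpha+(1-\alpha)e^{\mu_\tau f-\mu_\tau^2/2}.
$$
In the four phases, the network $b^G$ equals, respectively:

1. $(\partial_f\log\phi_\tau(f),\,0,\,0)$;
2. $\psi(f)\,\big(d/2,\ \mu_\tau\tanh(\mu_\tau y),\ 0\big)$;
3. $\frac d2\psi(f)\,\big(1,\ \Sigma(y),\ \Gamma(y)\big)$;
4. $\frac d2\psi(f)\,\big(1,\ 0,\ \Sigma(o)\big)$.

This network satisfies Assumption 1 and $|b^G|\le d^{3/2}$. Near any query point it depends on at most one entry of $G$, and the point determines which one.

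**Step 2: the loss.** For $p=\gamma$, the loss is $\int_0^T\mathbb E_\gamma|b_t^G|^2dt$. Since $\partial_\tau\phi_\tau=-\operatorname{div}_\gamma\nabla\phi_\tau$, we have
$$
\tfrac d{d\tau}\,\mathbb E_\gamma\log\phi_\tau=-\mathbb E_\gamma|\partial_f\log\phi_\tau|^2 .
$$
The first phase therefore contributes $\mathbb E_\gamma\log\phi_0-\mathbb E_\gamma\log\phi_S\le\log(1/\alpha)$, using $\mathbb E_\gamma\phi_0=1$ and $\phi_S\ge\alpha$. The other phases contribute at most $3Sd^3\,\gamma(f>d/4)\le1/d$ for large $d$. Thus $\mathcal J(\gamma)\le J$.

**Step 3: the output law.** Write $\mathcal N(w)$ for $\mathcal N(w,I)$, and let
$$
\nu^G=2^{-n}\sum_z\mathcal N\big(d,0,dG(z)\big).
$$
We claim that
$$
\mathsf{TV}\big(q_{\sf sde},\ \alpha\gamma+(1-\alpha)\nu^G\big)=O(1/d). \tag{20}
$$
Markov kernels contract TV, so it suffices to track the law one phase at a time.

Phase 1 is the exact reversal of (1) started from $\alpha\gamma+(1-\alpha)\mathcal N(d,0,0)$. At time $S$, that forward process is within $d^{-2}$ of $\gamma$. Hence the phase ends within $d^{-2}$ of this mixture.

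For the other phases, suppose first that the sampler starts from $\mathcal N(w)$ and the network is replaced by a constant $w'/2$. The solution is then
$$
\Xi_\tau+e^{-\tau}w+(1-e^{-\tau})w',
$$
where $\Xi$ is a stationary Ornstein–Uhlenbeck process. Except with probability $e^{-\Omega(d^2)}$, all coordinates of $\Xi$ stay in $[-d/4,d/4]$ throughout the phase. Whenever $b^G=w'/2$ along this path, it is also the true solution, by pathwise uniqueness. We apply this observation as follows.

- From $\gamma$, take $w=w'=0$. Then $\psi(f)=0$, and the law remains $\gamma$ in each phase.
- In phase 2, from $\mathcal N(d,0,0)$, the observation applied to $f$ alone gives $\psi(f)=1$. The block $y$ then runs the exact reversal for $2^{-n}\sum_z\mathcal N(dz)$, with initialization error at most $\sqrt n/d^2$. The phase ends at $2^{-n}\sum_z\mathcal N(d,dz,0)$.
- In phase 3, take $w=(d,dz,0)$ and $w'=(d,dz,dG(z))$.
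- In phase 4, take $w=(d,dz,dG(z))$ and $w'=(d,0,dG(z))$.

In the last two cases the final mean is within $e^{-S}|w-w'|\le d^{-3/2}$ of $w'$. Each listed transition thus has TV error $O(1/d)$, which proves (20).

**Step 4: a distinguishing set.** Let $\bar\nu=2^{-n'}\sum_w\mathcal N(d,0,dw)$, where the sum is over $w\in\{\pm1\}^{n'}$. For any density $\widehat q$, define
$$
D=\{\widehat q\le2^{n/2}\bar\nu\},\qquad E=\{\operatorname{sign}o\in\operatorname{range}G\}.
$$
Under $\bar\nu$ the signs of $o$ are uniform, so
$$
\widehat q(D\cap E)\le2^{n/2}\,2^{n-n'}\le2^{-n/2}.
$$
Also, $\nu^G(E)\ge1-de^{-d^2/2}$. Testing on $D\cap E$ and using (20) gives
$$
\mathsf{TV}(\widehat q,q_{\sf sde})\ge1-e^{-J}-\nu^G(D^c)-O(1/d). \tag{21}
$$
It remains to bound $\nu^G(D^c)$.

**Step 5: proof of (a).** Fix the evaluator's seed. Draw a table $G'$, a key $z$ and a string $w$ independently and uniformly, and then draw $x\sim\mathcal N(d,0,dw)$. Let $G$ be $G'$ with entry $z$ overwritten by $w$.

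The table $G$ is uniform, and $x\sim\nu^G$ given $G$. On the other hand, $G'$, $z$ and $x$ are independent, with $x\sim\bar\nu$. Hence the run on $(b^{G'},x)$ touches entry $z$ with probability at most $2^{d/4-n}$. If it does not, it returns the same value as the run on $(b^G,x)$.

The output for $b^{G'}$ integrates to one. By Markov's inequality, it exceeds $2^{n/2}\bar\nu(x)$ with probability at most $2^{-n/2}$. Therefore
$$
\mathbb E_G\,\nu^G(D^c)\le2^{d/4-n}+2^{-n/2}=O(1/d).
$$
Average (21) over $G$ and the seed, and choose a table that attains at least the average.

**Step 6: proof of (b).** Let $G$ be a pseudorandom generator, so that $b^G$ is computable in polynomial time. Given $w$, a test draws $x\sim\mathcal N(d,0,dw)$ to the required number of digits. It evaluates $\widehat q(x)$ and the product density $\bar\nu(x)$, each within a factor of $2$. It accepts if the computed ratio exceeds $2^{n/2}/4$. The sampling error and the event $x\notin\mathcal B_{d^2}$ contribute $o(1)$.

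For uniform $w$, Markov's inequality bounds the acceptance probability by $16\cdot2^{-n/2}+o(1)$. For $w=G(z)$ with $z$ uniform, it is at least $\nu^G(D^c)-o(1)$. The test has polynomial size, so pseudorandomness forces $\nu^G(D^c)=o(1)$. Now apply (21). ∎
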